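# The number of outliers that efficient variable selection and estimation can tolerate in longitudinal data with Gaussian covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**
Longitudinal estimators gain precision by combining residuals from different visits, which also lets an outlier at one visit affect the others. We determine how many outlying visits this gain can survive. The model is linear, with at most \(s\) nonzero coefficients among \(p\). The covariates are Gaussian, independent of the errors, and have a well-conditioned separable covariance. The error covariance \(\Sigma\) is known but arbitrary, and an adversary replaces the responses and covariates at \(k\) visits. Let \(d=s\log(ep/s)\) be small relative to the effective rank of \(\Sigma^{-1}\), and let \(r\) be the number of leading eigenvalues of \(\Sigma^{-1}\) that carry a given fraction of its trace. We prove four results. (1) For bounded cluster sizes, the rate of generalized least squares is attainable if and only if \(k=O(\sqrt{dr})\) for some fixed fraction. The errors need only second moments. (2) For bounded cluster sizes, normal errors and \(s_0\) sufficiently large nonzero coefficients, the oracle estimator from the clean data can be reproduced asymptotically if and only if \(k=o(\sqrt{s_0r})\) for every fixed fraction. (3) For arbitrary cluster sizes, both criteria hold up to one logarithm, which cannot be removed from the first. (4) Although these thresholds are spectral, the minimax rate is not: covariance matrices with equal eigenvalues can have rates that differ by a power of the sample size. The estimators are explicit, but we give no polynomial-time algorithm.

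**Keywords** Correlated data · Minimax rate · Oracle property · Outliers · Variable selection

## 1 Introduction

Repeated measurements on a subject are correlated, and using the correlation can greatly improve estimation for covariates that change between visits. Generalized estimating equations (GEE) do this through a working covariance matrix (Liang and Zeger 1986), and Wang et al. (2012) added a penalty to select variables. In a linear model with the true covariance, GEE is generalized least squares (GLS), which one outlier can ruin. Fan et al. (2012) and Lv et al. (2015) therefore used bounded scores. Wang et al. (2026) recently combined residual and leverage weights.

Rank methods offer another route. Jung and Ying (2003) worked under independence, while Wang and Zhao (2008) and Fu and Wang (2012) made use of the correlation. Fu et al. (2021) proposed a penalized weighted Wilcoxon method that is doubly robust, meaning that it resists outliers in both the response and the covariates. They noted that its efficiency gain is confined to subject-level covariates, and left within-subject covariates for future work. In their Table 1, GEE is more than four times as efficient for such a covariate when the correlation is 0.8. This raises the question of how much of the efficiency of GEE any doubly robust method can keep.

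The obstacle is the propagation of outliers (Alqallaf et al. 2009). Whitening spreads one bad observation over a whole cluster (Kekatos and Giannakis 2011), and discarding subjects fails when most subjects have a bad visit. Agostinelli and Yohai (2016) addressed this in mixed models by working with pairs of visits. Liu et al. (2021) obtained information-theoretic bounds for a mean vector with corrupted coordinates. For sparse regression with independent normal errors, Gao (2020) found the minimax rate under Huber contamination. Pensia et al. (2020) and Liu and Novikov (2024) gave efficient algorithms that allow contaminated covariates. These regression bounds involve the marginal scale of the errors, so they gain nothing from correlation.

In this paper, we answer the question for Gaussian within-subject covariates and an arbitrary error covariance. Roughly, \(k\) outliers cost the \(k^2/d\) most informative eigendirections of the precision matrix. Theorems 3 and 4 make this precise for the GLS rate and for the oracle property, when \(\Sigma\) is known and \(d\) is small relative to the effective rank of \(\Sigma^{-1}\). Their conditions are necessary and sufficient for bounded cluster sizes, and also for the usual correlation structures with any cluster sizes. In general they are sharp up to one logarithm. No stationarity or regularity of the spectrum is assumed. The main upper bound holds conditionally on the errors and allows a choice among many working covariance matrices.

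Section 2 gives the estimators and the theorems. Section 3 applies them to particular covariance structures, and Sect. 4 discusses their limits. The conditions and proofs are in the Appendix.

## 2 Methodology

Subject \(i=1,\dots,N\) has \(n_i\) visits. Put \(M=\sum_i n_i\) and \(n=\max_i n_i\), and stack the observations as
\[
Y=X\beta^*+\epsilon ,
\]
where \(X\) is \(M\times p\) and \(\beta^*\) is \(s\)-sparse, \(1\le s\le p\). The covariates are centred Gaussian and independent of \(\epsilon\). Their covariance across visits and their covariance across variables may be unknown, but both have eigenvalues in \([1/\kappa,1]\). We observe \((\tilde X,\tilde Y)\), which differs from \((X,Y)\) in at most \(k\) rows. These are conditions C1–C3 in the Appendix. The constants \(c,C,C_0\) depend only on \(\kappa\). We write \(|\cdot|\) for the Euclidean norm, \(|\cdot|_0\) for the number of nonzero entries, and \(d=s\log(ep/s)\).

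Let \(\Sigma=\mathrm{diag}(\Sigma_1,\dots,\Sigma_N)\) be positive definite, with eigenvalues \(\sigma_1^2\le\dots\le\sigma_M^2\). The case \(N=1\) allows any covariance matrix. Define
\[
T=\operatorname{tr}\Sigma^{-1},\qquad T_r=\sum_{j>r}\sigma_j^{-2},\qquad r(\gamma)=\min\{r:T_r\le\gamma T\},\quad 0<\gamma<1 .
\]
The information per coefficient is of order \(T\), so we call \(\sqrt{d/T}\) the GLS rate. The effective rank of \(\Sigma^{-1}\) is \(r_0=\sigma_1^2T\). We also use
\[
J_m(\Sigma)=\sum_{j=1}^M\frac1{\max(\sigma_j^2,\sigma_m^2)},\qquad \nu_m=\min(n,M/m),\qquad \tau_m=\log(e\nu_m).
\]
Since \(T-T_r\le r/\sigma_1^2\) and \(J_m\ge T_{m-1}\),
\[
r(\gamma)\ge(1-\gamma)r_0,\qquad J_{r(\gamma)}(\Sigma)>\gamma T. \tag{1}
\]

### 2.1 Dispersion approach for efficiency and robustness

A *working pair* \((V,m)\) consists of a positive definite matrix \(V\) with the block structure of \(\Sigma\) and an integer \(1\le m\le M\). Order the eigenvalues of \(V\) increasingly, and choose each eigenvector within one block. Band \(0\) consists of the first \(m\) eigenvectors. For \(l\ge1\) with \(2^lm\le M\), band \(l\) consists of those with indices in \((2^{l-1}m,2^lm]\).

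Let \(P_l\) be the projection on band \(l\), \(m_l\) its rank, and \(t_l^2\) the largest eigenvalue in the band. Put \(\mathcal I=\sum_lm_l/t_l^2\). The indices in \((2^lm,2^{l+1}m]\) contribute at most \(2^lm/t_l^2\) to \(J_m(V)\), so \(\mathcal I\ge J_m(V)/2\). Define the dispersions and the score
\[
D_l(y)=\min_{o\in\mathbb R^M}\big\{\sqrt{m_l}\,|P_l(y-o)|+\tau_m|o|_0\big\},
\]
\[
U(z,y)=\sum_l\frac1{t_l}\int_0^2\big\{D_l(y/t_l+uz)-D_l(y/t_l-uz)\big\}\,du .
\]
The vector \(o\) is a penalized mean shift, as in She and Owen (2011) and Kekatos and Giannakis (2011). The covariate \(z\) and the residual \(y\) enter only through coordinatewise sums. One bad visit therefore changes each dispersion by at most \(\tau_m\), whether it affects the response or the covariates. The integral makes the mean score grow linearly near \(\beta^*\), without a density for the errors.

Fix \(\alpha\in(0,1)\) and a finite library \(\mathcal V\) of working pairs. Put \(d_*=d+\log(|\mathcal V|/\alpha)\), and require \(m\ge C_0d_*\) for every pair, with \(C_0\) sufficiently large. Let \(c_0=e^{-4}/\kappa\) and \(t_*=c_0t_0/4\). An \(s\)-sparse \(\beta\) is *\(j\)-compatible* with a pair if
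\[
D_0\{(\tilde Y-\tilde X\beta')/t_*\}\ge c_0m/8-\tau_mj\quad\text{for all \(s\)-sparse \(\beta'\) with }|\beta'-\beta|>t_*, \tag{2}
\]
\[
U(\tilde X\theta,\tilde Y-\tilde X\beta)\le C_0\sqrt{\mathcal Id_*}+7\tau_mj\sqrt{\mathcal I/m}\quad\text{for all \(2s\)-sparse unit }\theta. \tag{3}
\]
The estimator \(\hat\beta\) is any vector that is \(j\)-compatible with every pair, for the smallest possible integer \(j\ge0\). Such a \(j\) exists because the dispersions are bounded. The conditions are closed, so a measurable choice exists. The estimator does not use \(k\). Its form follows regression depth (Rousseeuw and Hubert 1999) and estimation by tests (Birgé 2006).

A second step selects variables and refits when \(\Sigma\) is known. Let \(\hat{\mathcal A}=\{j:|\hat\beta_j|>\lambda\}\). Let \(\bar V\) be \(\Sigma\) with its eigenvalues below \(\sigma_m^2\) raised to \(\sigma_m^2\), and let \(\varrho_i^2\) be the smallest eigenvalue of the block \(\bar V_i\). For a tuning constant \(\tau'\), put
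\[
Q_i(y)=\min_o\{(y-o)^T\bar V_i^{-1}(y-o)+\tau'|o|_0\},
\]
\[
W(z,y)=\sum_{i=1}^N\frac1{2\varrho_i}\int_0^1\{Q_i(y_i+u\varrho_iz_i)-Q_i(y_i-u\varrho_iz_i)\}\,du .
\]
The refitted estimator \(\check\beta\) minimizes \(\sup_{|\theta|=1}|W(\tilde X\theta,\tilde Y-\tilde X\beta)|\) over \(|\beta-\hat\beta_{\hat{\mathcal A}}|\le\sigma_m\), with \(\beta\) and \(\theta\) supported on \(\hat{\mathcal A}\). It is zero if \(\hat{\mathcal A}\) is empty.

### 2.2 Finite-sample properties

Put \(e_l=|P_l\epsilon|/(t_l\sqrt{m_l})\) and \(c_1=c_0^2/64\). A pair *covers* \(\epsilon\) if
\[
e_0\le c_1\qquad\text{and}\qquad \sum_l(m_l/t_l^2)\,e_l\le c_1\mathcal I .
\]
Suppose that \(E\epsilon\epsilon^T\preceq\Sigma\) and \(V\succeq A^2\Sigma\). Then \(Ee_l\le1/A\), and Markov's inequality gives
\[
P\{(V,m)\text{ covers }\epsilon\}\ge1-2/(c_1A). \tag{4}
\]

**Theorem 1** *Assume C1–C3 and fix any \(\epsilon\in\mathbb R^M\). With probability at least \(1-\alpha\) over \(X\),*
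\[
|\hat\beta-\beta^*|\le\frac{C}{\sqrt{J_m(V)}}\Big(\sqrt{d_*}+\frac{\tau_mk}{\sqrt m}\Big)
\]
*holds simultaneously for all \(k\), all contaminations of \(k\) rows, and all pairs in \(\mathcal V\) that cover \(\epsilon\) and satisfy \(m\ge C\tau_mk\).*

The covariance need not be known in Theorem 1. Suppose that the \(\Sigma_i\) are the submatrices, at the observed visits, of an unknown \(n\times n\) matrix with eigenvalues in \([1/\chi,\chi]\). Round its entries to multiples of \(1/(2n\chi)\) and multiply by \(2A^2\). This gives \(A^2\Sigma\preceq V\preceq3A^2\Sigma\). The library of all such pairs has \(\log|\mathcal V|\le Cn^2\log(2n\chi)+\log M\).

Define the minimax error \(R(k)\) as the infimum of the numbers \(R\) for which some estimator has error at most \(R\) with probability at least \(0.9\). This must hold for every \(s\)-sparse \(\beta^*\), every error law with \(E\epsilon\epsilon^T\preceq\Sigma\), and every contamination of \(k\) rows. The estimator may use \(\Sigma\).

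**Theorem 2** *Under C1–C3, for every \(\Sigma\) and every \(0\le r\le M\),*
\[
R(k)\ge c\min\Big\{\sqrt{d/T_r},\ k/\sqrt{rT}\Big\},
\]
*where a term with zero denominator is omitted. The bound holds even for normal errors and outliers in the response only.*

In particular, \(R(k)\ge c\sqrt{d/T}\). The next theorem says when this rate is attained.

**Theorem 3** *Assume C1–C3, and let \(r=r(\gamma)\).*

(a) *If \(r\ge Cd\) and \(k\le\sqrt{dr}/\tau_r\), then \(R(k)^2\le Cd/(\gamma T)\).*

(b) *If \(k\ge\sqrt{dr/\gamma}\), then \(R(k)^2\ge cd/(\gamma T)\).*

(c) *Consider a sequence of models with \(\kappa\) fixed and \(d=o(r_0)\). Suppose that either \(n\) or \(M/r_0\) is bounded. Then*
\[
R(k)=O\big(\sqrt{d/T}\big)\iff k=O\big(\sqrt{d\,r(\gamma)}\big)\ \text{ for some fixed }\gamma\in(0,1).
\]

### 2.3 Asymptotic properties

Let \(\mathcal A\) be the support of \(\beta^*\), with \(s_0=|\mathcal A|\ge1\). The oracle estimator
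\[
\hat\beta_O=(X_{\mathcal A}^T\Sigma^{-1}X_{\mathcal A})^{-1}X_{\mathcal A}^T\Sigma^{-1}Y
\]
uses the true support, the true covariance and the *clean* data. Its error is of order \(\sqrt{s_0/T}\). All quantities except \(\kappa\) may vary with \(M\).

**Theorem 4** *Assume C1–C5.*

(a) *Suppose that \(k\tau_{r(\gamma)}=o\big(\sqrt{s_0r(\gamma)}\big)\) for every fixed \(\gamma\in(0,1)\). Then the tuning constants can be chosen so that, under every sequence of contaminations, \(P(\hat{\mathcal A}=\mathcal A)\to1\) and*
\[
|\check\beta-\hat\beta_O|=o_P\big(\sqrt{s_0/T}\big). \tag{5}
\]

(b) *Conversely, let the errors be normal. If some estimator satisfies (5) under every sequence of contaminations, then \(k=o\big(\sqrt{s_0r(\gamma)}\big)\) for every fixed \(\gamma\in(0,1)\).*

*The conditions on \(k\) in (a) and (b) coincide if either \(n\) or \(M/r_0\) is bounded.*

For fixed \(s_0\), (5) gives \(\check\beta\) the limiting distribution of the oracle estimator, so its asymptotic relative efficiency is exactly one. For \(\Sigma=I\) and fixed \(s_0\), the threshold is the familiar \(\sqrt M\) of shrinking-neighbourhood robustness (Rieder 1994).

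## 3 Examples

**Corollary 1** *Assume C1–C3, \(r_0\ge M/4\), and \(\max(d,k)\le cM\). Then*
\[
R(k)\asymp\sqrt{M/T}\,\big(\sqrt{d/M}+k/M\big),
\]
*with constants depending only on \(\kappa\).*

The upper bound follows from (1), (4) and Theorem 1 with \(m=r(1/2)\ge M/8\). The lower bound is Theorem 2 with \(r=0\) and \(r=M\). The cluster sizes do not appear, and every subject may contain outliers if the clusters are large.

**Case (1): mixed models.** Let \(\Sigma_i\) be \(\sigma^2I\) plus any positive semidefinite matrix of rank at most \(n_i/2\). This includes nonnegative exchangeable correlation when \(n_i\ge2\). Then \(r_0\ge M/2\), and the rate in Corollary 1 is \(\sigma(\sqrt{d/M}+k/M)\). Random effects of any size increase the order of neither the sampling error nor the outlier bias.

**Case (2): AR(1) errors.** Let the variance be \(\sigma^2\), the lag-one correlation be \(\rho\), and \(n_i\ge2\). The matrix \(\sigma^2(1-\rho^2)\Sigma^{-1}\) has norm at most \(4\) and trace between \(M\) and \(2M\). Hence Corollary 1 applies with \(\sqrt{M/T}\asymp\sigma\sqrt{1-\rho^2}\), uniformly in \(|\rho|<1\).

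**Case (3): nearly constrained totals.** Let \(n_i=n\) and \(\Sigma_i=I-(1-\eta)\mathbf 1\mathbf 1^T/n\), with \(\eta n\to0\) and \(d=o(N)\). The information is concentrated in the \(N\) subject totals, and \(r(\gamma)\sim(1-\gamma)N\). Up to a factor \(\log(en)\), the GLS rate survives \(\sqrt{dN}\) outliers, compared with \(\sqrt{dM}\) in Cases (1) and (2).

The next two results limit what the eigenvalues alone can tell us.

**Proposition 1** *Assume C1–C3. For every \(\gamma\in(0,1)\) and all positive integers \(q,N\), there is a \(\Sigma\) with \(N\) blocks of size \(n\le(3/\sqrt\gamma)^q+q\) such that \(r(1/2)\ge Nq/2\) and \(R(N)^2\ge cd/(\gamma T)\) for all \(s,p\).*

Fix a small \(\gamma\), put \(r=r(1/2)\), and take \(p=s=\lfloor r/C\rfloor\). Then \(N\le C\sqrt{dr}/q\) outliers reduce the efficiency to order \(\gamma\), while \(\tau_r=O(q)\). Thus \(\log(e\nu_r)\) in Theorem 3(a) cannot be replaced by a function of \(\nu_r\) of smaller order.

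**Proposition 2** *Let \(N=p=\kappa=1\). For arbitrarily large \(M\), there are an integer \(k\) and two covariance matrices with the same eigenvalues such that \(R(k)\ge c/\log M\) for one and \(R(k)\le CM^{-1/10}\) for the other.*

For the second matrix, a few very precise contrasts limit the size of undetected outliers, and a larger set of less precise contrasts estimates the coefficient.

## 4 Conclusion

For Gaussian within-subject covariates, whether efficiency and double robustness can be combined depends on how widely the information is spread over the eigenvalues of the precision matrix. In the mixed and AR(1) models above, it is spread over a constant fraction of them. Under our conditions, a doubly robust estimator can then keep the entire gain of GEE with \(o(\sqrt{s_0M})\) outlying visits. The loss of efficiency reported by Fu et al. (2021) is therefore not forced by robustness in these models.

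Several questions remain. Our estimators require combinatorial optimization, the constants in Theorem 1 are large, and we report no numerical results. Theorem 4 uses a known \(\Sigma\). Condition C1 excludes non-Gaussian covariates and the coefficients of subject-level covariates. Finally, we have not determined the rate beyond the threshold for every \(\Sigma\). By Proposition 2, a general formula must involve the eigenvectors.

## Appendix

C1 \(X=H^{1/2}G\Gamma^{1/2}\), where \(G\) has independent standard normal entries, and the symmetric matrices \(H\) and \(\Gamma\) have eigenvalues in \([1/\kappa,1]\).

C2 \(\epsilon\) is independent of \(X\), and \(\beta^*\) is \(s\)-sparse.

C3 \((\tilde X,\tilde Y)\) differs from \((X,Y)\) in at most \(k\) rows. These rows and their new values may depend on the clean data, on \(\beta^*\), and on additional randomness.

C4 \(E\epsilon=0\) and \(\operatorname{Cov}(\epsilon)=\Sigma\) is known. Either \(\epsilon\) is normal, or the variables \(\epsilon_i^T\Sigma_i^{-1}\epsilon_i\) are uniformly integrable over \(i\) and \(M\).

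C5 \(d=o(r_0)\), \(\lambda\sqrt{T/d}\to\infty\), and \(\min_{j\in\mathcal A}|\beta_j^*|\ge2\lambda\).

We first establish six lemmas. Throughout, \(\tau=\tau_m\), \(\nu=\nu_m\) and \(\Omega=\Sigma^{-1}\).

**Lemma 1** (a) *\(D_l\) is even and subadditive, \(D_l(0)=0\), and \(D_l(ay)\le D_l(y)\) for \(|a|\le1\). Moreover,*
\[
|D_l(y)-D_l(y')|\le\min\{\sqrt{m_l}\,|P_l(y-y')|,\ \tau|y-y'|_0\}.
\]
(b) *If \(w\) is normal with any mean and covariance at least \(\kappa^{-2}I\), then \(ED_l(w)\ge c_0m_l/2\).*

**Proof** Part (a) follows by adding, scaling or translating the minimizing vectors \(o\).

For (b), put \(q=m_l\) and \(h=c_0q/\tau\). The matrix \(P_l\) has at most \(\min(qn,M)\le q\nu\) nonzero columns. If \(D_l(w)\le c_0q\), then \(P_lw\) is within \(c_0\sqrt q\) of the span of at most \(h\) of them. The logarithm of the number of such sets of columns is at most
\[
h\log(eq\nu/h)=h\{\tau+\log(\tau/c_0)\}\le c_0q\{2+\log(1/c_0)\}\le q/2 .
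\]
For each set, the distance is \(|\Pi w|\) for a projection \(\Pi\) of rank at least \(q/2\). Markov's inequality gives
\[
P(|\Pi w|^2\le c_0^2q)\le e^{q/2}Ee^{-|\Pi w|^2/(2c_0^2)}\le e^{q/2}(1+\kappa^{-2}c_0^{-2})^{-q/4}\le e^{-3q/2}.
\]
Thus \(P\{D_l(w)\le c_0q\}\le e^{-q}\le1/2\). □

**Lemma 2** *Let \(f_\xi\), \(\xi\in[0,1]^2\), be \(L\)-Lipschitz functions on \(\mathbb R^M\) such that \(f_\xi-f_{\xi'}\) is \(L|\xi-\xi'|_1\)-Lipschitz. Let \(G\) be a standard normal matrix, and let \(\omega\) range over the unit spheres of \(\mathcal N\) subspaces of dimension at most \(h\). With probability at least \(1-e^{-x}\),*
\[
\sup_{\xi,\omega}|f_\xi(G\omega)-Ef_\xi(G\omega)|\le CL\sqrt{h+\log\mathcal N+x}.
\]

**Proof** By Gaussian concentration, the centred process is sub-Gaussian with parameter \(L\) at each point, and its increments in \(\xi\) have parameter \(L|\xi-\xi'|_1\).

For increments in \(\omega\), we use the argument of Schechtman (2006). The vectors \(g_\pm=G(\omega\pm\omega')/2\) are independent. Given \(g_+\), the difference \(f_\xi(g_++g_-)-f_\xi(g_+-g_-)\) is odd and \(2L\)-Lipschitz in \(g_-\). It is therefore centred and sub-Gaussian with parameter \(L|\omega-\omega'|\).

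Dudley's inequality bounds the oscillation of such a process by \(CL\) times the sum of the entropy integral and \(u\) times the diameter, with probability at least \(1-2e^{-u^2}\) (Vershynin 2018, Theorem 8.1.6). On the product of the square and one sphere, this is at most \(CL(\sqrt h+u)\). A union bound completes the proof. □

For a unit vector \(\theta\), we write \(X\theta=aH^{1/2}G\omega\), where \(a=|\Gamma^{1/2}\theta|\in[\kappa^{-1/2},1]\) and \(\omega=\Gamma^{1/2}\theta/a\). When \(\theta\) ranges over the \(2s\)-sparse unit vectors, Lemma 2 applies with \(h+\log\mathcal N\le4d\).

**Lemma 3** *Fix \(\epsilon\) and a pair in \(\mathcal V\). With probability at least \(1-\alpha/(2|\mathcal V|)\),*
\[
D_0\{(\epsilon+X\delta)/t_*\}\ge c_0m/8\quad\text{for all \(2s\)-sparse \(\delta\) with }|\delta|>t_* .
\]

**Proof** Let \(X'=H^{1/2}G'\Gamma^{1/2}\) be an independent copy of \(X\). Suppose that the assertion fails for \(X\) at \(\delta\) and for \(X'\) at \(\delta'\). By subadditivity, \(D_0\{(X\delta-X'\delta')/t_*\}<c_0m/4\).

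Let \(\omega\) be the unit vector along \((\Gamma^{1/2}\delta,-\Gamma^{1/2}\delta')\), and put \(f(g)=D_0(\kappa^{-1/2}H^{1/2}g)\). Monotonicity under scaling gives \(f([G,G']\omega)<c_0m/4\). However, \(f\) is \(\sqrt m\)-Lipschitz and has mean at least \(c_0m/2\) by Lemma 1. Since \(m\ge C_0d_*\), Lemma 2 bounds the probability that such an \(\omega\) exists by \(\{\alpha/(2|\mathcal V|)\}^2\). The two failures are independent and equally likely, so the result follows on taking a square root. □

**Lemma 4** *Fix \(\epsilon\) and a pair in \(\mathcal V\), and let \(\mu(\theta,b)=EU(X\theta,\epsilon+bX\theta)\). Here \(\theta\) is a \(2s\)-sparse unit vector and \(0\le b\le t_*\).*

(a) *\(\mu(\theta,0)=0\). If the pair covers \(\epsilon\), then \(\mu(\theta,b)\ge c_0b\mathcal I/4\).*

(b) *With probability at least \(1-\alpha/(2|\mathcal V|)\),*
\[
\sup_{\theta,b}|U(X\theta,\epsilon+bX\theta)-\mu(\theta,b)|\le C_0\sqrt{\mathcal Id_*}.
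\]

**Proof** (a) The function \(\bar D_l(u)=ED_l(\epsilon/t_l+uX\theta)\) is even. With \(v=b/t_l\le c_0/4\), the mean of the \(l\)th integral is therefore
\[
\int_0^2\{\bar D_l(v+u)-\bar D_l(v-u)\}\,du=\int_{2-v}^{2+v}\bar D_l-\int_{-v}^{v}\bar D_l .
\]
This vanishes at \(b=0\). By Lemma 1, \(\bar D_l(u)\ge c_0m_l/2\) for \(u\ge1\), and \(\bar D_l(u)\le m_l(e_l+c_0/4)\) for \(|u|\le v\). Hence
\[
\mu(\theta,b)\ge2b\sum_l(m_l/t_l^2)(c_0/4-e_l),
\]
which is at least \(c_0b\mathcal I/4\) for a covering pair.

(b) Put \(\Phi_l(x;g)=\int_0^xD_l(\epsilon/t_l+uH^{1/2}g)\,du\). For \(a,w\in[0,1]\) and \(x_l=wt_0/t_l\), define
\[
f_{a,w}(g)=\sum_lt_l^{-1}\{\Phi_l(x_l+2a;g)-2\Phi_l(x_l;g)+\Phi_l(x_l-2a;g)\}.
\]
A change of variables gives \(aU(X\theta,\epsilon+bX\theta)=f_{a,w}(G\omega)\), with \(w=ab/t_0\).

For \(|x|,|x'|\le3\), replacing \(g\) by \(g'\) changes \(\Phi_l(x;g)-\Phi_l(x';g)\) by at most \(3|x-x'|\sqrt{m_l}\,|P_lH^{1/2}(g-g')|\). The bands are orthogonal. By the Cauchy–Schwarz inequality, \(f_{a,w}-f_{a',w'}\) is thus Lipschitz with constant \(12\sqrt{\mathcal I}(|a-a'|+|w-w'|)\). Since \(f_{0,w}=0\), Lemma 2 applies with \(L=12\sqrt{\mathcal I}\). □

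The next lemma supplies the adversary. Couplings with a Hamming cost were used for coordinate-level corruption by Liu et al. (2021).

**Lemma 5** *Put \(a_j=|v_j|\sqrt{\Omega_{jj}}\) and \(a_+=\sum_ja_j\). There is a coupling of \(N(\mu,\Sigma)\) and \(N(\mu+v,\Sigma)\) in which the number \(K\) of unequal coordinates satisfies*
\[
EK\le a_+/2,\qquad P(K>k)\le C(a_+/k)^4+e^{-k/2}\quad(k\ge1).
\]

**Proof** Shift the mean one coordinate at a time. At step \(j\), the old and new laws have the same marginal off coordinate \(j\). Their likelihood ratio is \(L_j=\exp(a_jg_j-a_j^2/2)\), where \(g_j\) is a standard normal function of the current vector. Keep that vector with probability \(\min(1,L_j)\). Otherwise, redraw coordinate \(j\) from the normalized positive part of the difference between the new and old conditional densities. The result has the new law.

The probability of a change is the total variation distance, which is at most \(a_j/2\). Given the past, it is \(\pi_j=(1-L_j)_+\le a_j(|g_j|+1)\). Minkowski's inequality bounds the \(L^4\) norm of \(\sum_j\pi_j\) by \(Ca_+\). Successive conditioning gives \(E\exp(K-2\sum_j\pi_j)\le1\). Splitting according to whether \(\sum_j\pi_j>k/4\) proves the tail bound. □

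The last lemma concerns the refit. Rescale so that \(\sigma_m=1\), and put \(J=\operatorname{tr}\bar V^{-1}=J_m(\Sigma)\) and \(\Lambda=\mathrm{diag}(\varrho_iI_{n_i})\). Then \(I\preceq\Lambda^2\preceq\bar V\) and \(J\ge m\), and
\[
\sum_i\varrho_i^{-2}\le J,\qquad\sum_in_i\varrho_i^{-2}\le\min(nJ,M)\le\nu J. \tag{6}
\]
For a set \(S_i\) of visits of subject \(i\), let \(\Pi_{S_i}\) project on the span of the corresponding columns of \(\bar V_i^{-1/2}\). Define
\[
B_{i,t}(y_i)=\max_{S_i}\{|\Pi_{S_i}\bar V_i^{-1/2}y_i|^2-t|S_i|\},\qquad \mathcal B_t(y)=\sum_i\varrho_i^{-2}B_{i,t}(y_i).
\]
Thus \(Q_i(y_i)=y_i^T\bar V_i^{-1}y_i-B_{i,\tau'}(y_i)\). Also \(\mathcal B_t(y)=\max_S\{|y|_S^2-t\,w(S)\}\), where \(S=\bigcup_iS_i\) and
\[
|y|_S^2=\sum_i\varrho_i^{-2}|\Pi_{S_i}\bar V_i^{-1/2}y_i|^2,\qquad w(S)=\sum_i\varrho_i^{-2}|S_i|.
\]
The seminorm \(|y|_S\) is at most \(\|y\|:=|\bar V^{-1/2}y|\).

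**Lemma 6** *Assume C1, C4 and \(s_0=o(J)\).*

(a) *With probability tending to one, the eigenvalues of \(X_{\mathcal A}^T\bar V^{-1}X_{\mathcal A}\) lie in \([J/(2\kappa^2),2J]\).*

(b) *If \(t/\tau\to\infty\), then \(\mathcal B_t(\epsilon)\), \(\sup_\theta\mathcal B_t(X\theta)\) and \(\sup_\theta\mathcal B_t(\Lambda X\theta)\) are \(o_P(J)\). The suprema are over \(|\theta|\le1\) supported on \(\mathcal A\).*

**Proof** (a) The function \(f(g)=\|H^{1/2}g\|\) is 1-Lipschitz, so its variance is at most one. Also \(Ef^2\in[J/\kappa,J]\). Apply Lemma 2 with \(h=s_0\).

(b) Let \(y\) be centred normal with covariance at most \(\bar V\). Then
\[
Ee^{B_{i,t}(y_i)/4}\le\sum_{S_i}(\sqrt2e^{-t/4})^{|S_i|}=(1+\sqrt2e^{-t/4})^{n_i}.
\]
Jensen's inequality and (6) give \(E\mathcal B_t(y)\le6\nu Je^{-t/4}=o(J)\). This handles normal \(\epsilon\), as well as \(H^{1/2}g\) and \(\Lambda H^{1/2}g\) for standard normal \(g\). In the uniformly integrable case, use \(B_{i,t}(\epsilon_i)\le(\epsilon_i^T\Sigma_i^{-1}\epsilon_i-t)_+\) and (6).

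For the suprema, let \(F(y)=\max_S\{|y|_S-\sqrt{t\,w(S)/2}\}\). Then \(F^2\le\mathcal B_{t/2}\) and \(\mathcal B_t\le2F^2\), and \(F(ay)\le F(y)\) for \(|a|\le1\). The functions \(F(H^{1/2}g)\) and \(F(\Lambda H^{1/2}g)\) are 1-Lipschitz with mean \(o(\sqrt J)\). Lemma 2 bounds their suprema by \(o(\sqrt J)+O_P(\sqrt{s_0})\). □

**Proof of Theorem 1** With probability at least \(1-\alpha\), the events in Lemmas 3 and 4 hold for all pairs. Replacing \(k\) rows changes each dispersion by at most \(\tau k\). Since \(\sum_l1/m_l\le3/m\), it changes \(U\) by at most
\[
4\tau k\sum_lt_l^{-1}\le4\tau k\sqrt{3\mathcal I/m}\le7\tau k\sqrt{\mathcal I/m}.
\]
Lemma 3 and Lemma 4 at \(b=0\) now show that \(\beta^*\) is \(k\)-compatible with every pair. Hence so is \(\hat\beta\).

Take a covering pair with \(m>32\tau k/c_0\), and put \(b=|\hat\beta-\beta^*|\). If \(b>t_*\), then (2) with \(\beta'=\beta^*\) gives
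\[
c_0m/8-\tau k\le D_0(\epsilon/t_*)+\tau k\le4me_0/c_0+\tau k\le c_0m/16+\tau k,
\]
which is a contradiction. Thus \(b\le t_*\). If \(b>0\), take \(\theta=(\beta^*-\hat\beta)/b\), so that \(Y-X\hat\beta=\epsilon+bX\theta\). By (3) and Lemma 4,
\[
c_0b\mathcal I/4\le2C_0\sqrt{\mathcal Id_*}+14\tau k\sqrt{\mathcal I/m}.
\]
The theorem follows because \(\mathcal I\ge J_m(V)/2\). □

**Proof of Theorem 2** There are an absolute \(c_2>0\) and a \(c_2\)-separated set \(\Theta\) of \(s\)-sparse vectors in the unit ball with \(\log|\Theta|\ge\max(c_2d,\log16)\). For large \(d\), this is the Varshamov–Gilbert bound (Massart 2007, Lemmas 4.7 and 4.10). For bounded \(d\), take 16 points on a coordinate axis.

Let \(\beta^*=b\theta\) with \(\theta\in\Theta\), and let \(\epsilon\sim N(0,\Sigma)\). Let \(P\) project on the first \(r\) eigenvectors of \(\Sigma\). Given \(X\), use Lemma 5 to couple \(Y\) with
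\[
Y'\sim N\{b(I-P)X\theta,\Sigma\}.
\]
Since \(E|(PX\theta)_j|\le\sqrt{P_{jj}}\),
\[
EK\le\frac b2\sum_j\sqrt{P_{jj}\Omega_{jj}}\le\frac b2\sqrt{rT}. \tag{7}
\]
The adversary reports \(Y'\) if \(K\le k\), and \(Y\) otherwise. If \(b\le k/(2\sqrt{rT})\), it reports \(Y'\) with probability at least \(3/4\).

The Kullback–Leibler divergence of the law of \((X,Y')\) from that of \((X,\epsilon)\) is at most \(b^2T_r/2\). By Fano's inequality, any rule for identifying \(\theta\) from \((X,Y')\) has average error probability at least
\[
1-(b^2T_r/2+\log2)/\log|\Theta| .
\]
This is at least \(1/2\) if \(b^2\le c_2d/(2T_r)\). If \(R(k)<c_2b/2\), choosing the point of \(b\Theta\) nearest to a suitable estimator would give error probability at most \(1/10+1/4\). Hence \(R(k)\ge c_2b/2\). Take the largest permitted \(b\). □

**Proof of Theorem 3** For (a), apply Theorem 1 with the single pair \((A^2\Sigma,r)\), \(A=40/c_1\) and \(\alpha=1/20\). Then \(d_*\le4d\). The assumption \(r\ge Cd\) makes \(\tau_rk/r\le\sqrt{d/r}\) sufficiently small. Now use (1) and (4). Part (b) is Theorem 2 with \(T_r\le\gamma T\).

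In (c), for each fixed \(\gamma\), (1) shows that \(d=o\{r(\gamma)\}\) and that \(\tau_{r(\gamma)}\) is bounded. If \(k=O\big(\sqrt{d\,r(\gamma)}\big)\), the argument for (a) gives the GLS rate. If this fails for every \(\gamma\), then for each \(\gamma\) part (b) applies along a subsequence. Hence \(\limsup TR(k)^2/d\ge c/\gamma\) for all \(\gamma\in(0,1)\). □

**Proof of Theorem 4(a)** By a diagonal argument, choose \(\gamma_M\to1\) so slowly that \(m=r(\gamma_M)\) satisfies \(d=o(m)\) and \(k\tau_m=o(\sqrt{s_0m})\). Choose \(\tau'\) with \(\tau'/\tau_m\to\infty\) and \(k\tau'=o(\sqrt{s_0m})\). Rescale so that \(\sigma_m=1\). By (1), \(J/T\to1\).

*Selection.* Use the single pair \((A^2\Sigma,m)\) and \(\alpha=1/A\), where \(A\to\infty\) sufficiently slowly. Theorem 1, (4) and C5 give \(|\hat\beta-\beta^*|=o_P\{\min(\lambda,1)\}\). Hence \(\hat{\mathcal A}=\mathcal A\) with probability tending to one. From now on, write \(X\) for \(X_{\mathcal A}\).

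*Reduction to \(\bar V\).* Put \(S_1=X^T\bar V^{-1}X\), \(S_2=X^T\Omega X\) and \(\bar\beta=S_1^{-1}X^T\bar V^{-1}Y\). Since \(\Sigma\preceq\bar V\), the conditional covariance of \(\bar\beta\) is at most \(S_1^{-1}\). Lemma 6(a) then gives \(|\bar\beta-\beta^*|=O_P(\sqrt{s_0/J})\). By the Gauss–Markov orthogonality,
\[
E(|\bar\beta-\hat\beta_O|^2\mid X)\le\operatorname{tr}(S_1^{-1}-S_2^{-1})\le\operatorname{tr}\{S_1^{-1}(S_2-S_1)S_1^{-1}\}.
\]
The right-hand side is \(o_P(s_0/T)\), because \(E\operatorname{tr}(S_2-S_1)\le s_0(T-J)\). It therefore suffices to compare \(\check\beta\) with \(\bar\beta\). With probability tending to one, the ball defining \(\check\beta\) contains \(\bar\beta\) and lies within distance 2 of \(\beta^*\).

*Linearization of the score.* Put \(B(y)=\sum_i\varrho_i^{-1}B_{i,\tau'}(y_i)\). Then
\[
W(z,y)=z^T\bar V^{-1}y-\frac12\int_0^1\{B(y+u\Lambda z)-B(y-u\Lambda z)\}\,du. \tag{8}
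\]
On the clean data, the relevant arguments of \(B\) have the form \(y=\epsilon+X\delta+u\Lambda X\theta\), with \(|\delta|\le2\), \(|u|\le1\) and \(|\theta|=1\). They satisfy
\[
|y|_S^2\le3\big(|\epsilon|_S^2+4|X\delta/2|_S^2+|\Lambda X\theta|_S^2\big).
\]
Apply Lemma 6(b) with \(t=\tau'/36\). For some deterministic \(\zeta\to0\), with probability tending to one, all these points lie in
\[
\mathcal C=\{y:\mathcal B_{\tau'/2}(y)\le\zeta^2J/8\}.
\]
For \(y\in\mathcal C\), let \(S_i\) attain the maximum in \(B_{i,\tau'}(y_i)\). Comparison with the empty set gives \(\tau'w(S)\le|y|_S^2\), and hence \(|y|_S^2\le2\mathcal B_{\tau'/2}(y)\le\zeta^2J/4\). By the Cauchy–Schwarz inequality,
\[
B(y)-B(y')\le2|y|_S\|y-y'\|\le\zeta\sqrt J\,\|y-y'\|.
\]
Extend \(B\) from \(\mathcal C\) to a function \(\bar B\) on \(\mathbb R^M\) with this Lipschitz constant, and use \(\bar B\) in (8).

Replacing \(Y-X\beta\) by \(\epsilon\) changes the integral term by at most \(\sqrt2\,\zeta J|\beta-\beta^*|\). After the replacement, that term is \(f_a(G\omega)/a\), where
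\[
f_a(g)=\frac12\int_0^a\{\bar B(\epsilon+u\Lambda H^{1/2}g)-\bar B(\epsilon-u\Lambda H^{1/2}g)\}\,du .
\]
This function is odd, and \(f_a-f_{a'}\) is \(\zeta\sqrt J|a-a'|\)-Lipschitz. Conditionally on \(\epsilon\), Lemma 2 bounds its supremum by \(O_P(\zeta\sqrt{s_0J})\). Contamination changes \(W\) by at most \(\tau'k=o(\sqrt{s_0J})\). Therefore, uniformly in \(\theta\), \(\beta\) and the contamination,
\[
|W(\tilde X\theta,\tilde Y-\tilde X\beta)-\theta^TS_1(\bar\beta-\beta)|\le o_P(\sqrt{s_0J})+\sqrt2\,\zeta J|\beta-\bar\beta| .
\]
The objective is thus \(o_P(\sqrt{s_0J})\) at \(\bar\beta\), and hence at its minimizer. Taking \(\theta\) along \(\bar\beta-\check\beta\) gives
\[
\{1/(2\kappa^2)-\sqrt2\zeta\}\,J\,|\check\beta-\bar\beta|=o_P(\sqrt{s_0J}),
\]
which proves (5). □

**Proof of Theorem 4(b)** Suppose that \(k\ge c_3\sqrt{s_0r}\) along a subsequence, where \(r=r(\gamma)\) and \(\gamma\) and \(c_3>0\) are fixed. Then \(k\to\infty\). We construct two clean data sets that are close in Hamming distance but have different oracle estimates.

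Write \(X\) for \(X_{\mathcal A}\), take \(P\) as in (7), and put \(Z=PX\). By C5 and Lemma 6(a) with \(m=1\), the event \(\mathcal E=\{X^T\Omega X\preceq2TI\}\) has probability tending to one. Fix \(\eta\in(0,1/2)\), and draw \(\xi\sim N(0,\eta^2I/T)\) independently of \(X\). On \(\mathcal E\),
\[
\Sigma'=\Sigma-\eta^2ZZ^T/T\succeq\Sigma/2 .
\]
On this event, given \((X,\xi)\), couple \(\epsilon\sim N(Z\xi,\Sigma')\) and \(\epsilon'\sim N(-Z\xi,\Sigma')\) by Lemma 5. Off \(\mathcal E\), take \(\epsilon=\epsilon'\sim N(0,\Sigma)\). Given \(X\), both vectors have law \(N(0,\Sigma)\). As in (7), Minkowski's inequality bounds the \(L^4\) norm of \(a_+\) by \(C\eta\sqrt{s_0r}\). Hence
\[
P(K>k)\le C(\eta/c_3)^4+o(1).
\]

Let \(\hat\beta_O'\) be the oracle estimator for \(Y'=X\beta^*+\epsilon'\), and put
\[
\Delta=\xi^TX^T\Omega(\epsilon-\epsilon')=\xi^TX^T\Omega X(\hat\beta_O-\hat\beta_O').
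\]
The Gaussian quadratic form \(\operatorname{tr}(Z^T\Omega Z)\) has mean at least \(\kappa^{-2}s_0(1-\gamma)T\), and second moment at most three times its squared mean. For large \(M\), it follows that
\[
E\Delta=(2\eta^2/T)\,E\{1_{\mathcal E}\operatorname{tr}(Z^T\Omega Z)\}\ge c(1-\gamma)\eta^2s_0. \tag{9}
\]
On \(\mathcal E\), given \((X,\xi)\), each of \(\xi^TX^T\Omega\epsilon\) and \(\xi^TX^T\Omega\epsilon'\) has absolute mean and variance at most \(2T|\xi|^2\). Thus \(E\Delta^2\le C\eta^2s_0^2\).

The data \((X,Y')\) are clean. When \(K\le k\), they are also an admissible contamination of \((X,Y)\). Applying (5) in both roles gives \(\Delta1_{\{K\le k\}}=o_P(s_0)\). The second-moment bound now yields
\[
E\Delta\le o(s_0)+C\eta s_0P(K>k)^{1/2}\le o(s_0)+C\eta^3s_0/c_3^2 .
\]
This contradicts (9) for small \(\eta\). The last assertion of the theorem follows from (1), which makes \(\tau_{r(\gamma)}\) bounded for each fixed \(\gamma\). □

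**Proof of Proposition 1** Take a \(\sqrt\gamma\)-net of the unit sphere in \(\mathbb R^q\) with at most \((3/\sqrt\gamma)^q\) points. Use these points as rows of a matrix \(F\), and add \(q\) rows so that \(F^TF=hI\) for some \(h>0\). Put \(\Pi=FF^T/h\) and \(\Sigma_i=\eta\Pi+I-\Pi\), with \(0<\eta<1\). Then \(r_0\ge Nq\), so \(r(1/2)\ge Nq/2\).

For \(z\in\mathbb R^n\), let \(w=F^Tz/\sqrt h\), and choose a row \(j\) of the net within \(\sqrt\gamma\) of \(w/|w|\). Let \(o(z)\) have the single nonzero entry \(\sqrt h|w|\) in position \(j\), with \(o(z)=0\) if \(w=0\). Then
\[
|\Pi\{z-o(z)\}|^2\le\gamma|\Pi z|^2,\qquad|o(z)|\le\sqrt h|z| .
\]
Under \(\beta^*=b\theta\) and normal errors, the adversary subtracts \(b\,o(X_i\theta)\) from the responses of subject \(i\). This changes at most \(N\) visits. The divergence from the law of \((X,\epsilon)\) is at most
\[
\tfrac12b^2N\{\gamma q/\eta+(1+\sqrt h)^2n\}\le b^2\gamma T
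\]
for small \(\eta\). The Fano argument in the proof of Theorem 2 gives the result. □

**Proof of Proposition 2** Let \(q\) be a large perfect square. Put \(q_1=q\), \(q_2=q^{3/2}\), \(M=q^{5/2}\) and \(k=\lfloor cq/\log M\rfloor\), with \(c\) small. Take the eigenvalues \(1\), \(q\) and \(M\), with multiplicities \(q_1\), \(q_2\) and \(M-q_1-q_2\).

For the diagonal matrix, take \(r=q_1+q_2\). The first bound in (7) equals \(bq\), and \(T_r\le1\). The proof of Theorem 2 gives \(R(k)\ge c/\log M\).

For the second matrix, choose the first two eigenprojections \(P_1,P_2\) so that
\[
\tfrac12(q_i/M)|o|^2\le|P_io|^2\le2(q_i/M)|o|^2\quad\text{for all \(2k\)-sparse }o,\quad i=1,2. \tag{10}
\]
A uniformly random rotation achieves this with positive probability, since \(k\log M\le cq\) (Baraniuk et al. 2008). Call \((z,e)\) *regular* if
\[
|P_1e|^2\le Cq,\quad|P_2e|^2\le Cqq_2,\quad|z^TP_2e|^2\le Cqq_2,\quad|P_1z|^2\le2q,\quad|P_2z|^2\ge q_2/2,
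\]
and if, for all \(2k\)-sparse \(o\),
\[
|P_1(z-o)|^2\ge q/4,\qquad|z^TP_2o|\le\sqrt q\,|P_2o|,\qquad|z^To|\le\sqrt q\,|o| .
\]
The pair \((X,\epsilon)\) is regular with probability at least \(0.9\). The first three inequalities follow from Markov's inequality. The others follow from chi-squared tail bounds and a union bound over at most \(M^{2k}\) supports.

Estimate \(\beta^*\) by any \(\beta\) for which some regular \((z,e)\) makes \((z,\beta z+e)\) agree with the data outside \(k\) rows. Consider two such triples \((\beta,z,e)\) and \((\beta',z',e')\), and put \(\delta=\beta-\beta'\). Both \(o=\delta z+e-e'\) and \(z-z'\) are \(2k\)-sparse.

Since \(|P_1(\delta z-o)|\le C\sqrt q\), regularity gives \(|\delta|\le C\) and then \(|P_1o|\le C\sqrt q\). By (10), \(|P_2o|\le C\sqrt{q_2}\). Also \(|z-z'|\le2\sqrt q\), so (10) gives \(|P_2(z-z')|\le C\). Each term on the right of
\[
\delta|P_2z|^2=z^TP_2o-z^TP_2e+z'^TP_2e'+(z-z')^TP_2e'
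\]
is therefore at most \(C\sqrt{qq_2}\) in absolute value. Hence \(|\delta|\le C\sqrt{q/q_2}=CM^{-1/10}\). □

## References

Agostinelli C, Yohai VJ (2016) Composite robust estimators for linear mixed models. J Am Stat Assoc 111:1764–1774

Alqallaf F, Van Aelst S, Yohai VJ, Zamar RH (2009) Propagation of outliers in multivariate data. Ann Stat 37:311–331

Baraniuk R, Davenport M, DeVore R, Wakin M (2008) A simple proof of the restricted isometry property for random matrices. Constr Approx 28:253–263

Birgé L (2006) Model selection via testing: an alternative to (penalized) maximum likelihood estimators. Ann Inst H Poincaré Probab Stat 42:273–325

Fan Y, Qin G, Zhu Z (2012) Variable selection in robust regression models for longitudinal data. J Multivar Anal 109:156–167

Fu L, Wang Y-G (2012) Efficient estimation for rank-based regression with clustered data. Biometrics 68:1074–1082

Fu L, Yang Z, Cai F, Wang Y-G (2021) Efficient and doubly-robust methods for variable selection and parameter estimation in longitudinal data analysis. Comput Stat 36:781–804

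Gao C (2020) Robust regression via multivariate regression depth. Bernoulli 26:1139–1170

Jung SH, Ying Z (2003) Rank-based regression with repeated measurements data. Biometrika 90:732–740

Kekatos V, Giannakis GB (2011) From sparse signals to sparse residuals for robust sensing. IEEE Trans Signal Process 59:3355–3368

Liang KY, Zeger SL (1986) Longitudinal data analysis using generalized linear models. Biometrika 73:13–22

Liu C-H, Novikov G (2024) Robust sparse regression with non-isotropic designs. arXiv:2410.23937

Liu Z, Park J, Rekatsinas T, Tzamos C (2021) On robust mean estimation under coordinate-level corruption. International Conference on Machine Learning; arXiv:2002.04137

Lv J, Yang H, Guo C (2015) An efficient and robust variable selection method for longitudinal generalized linear models. Comput Stat Data Anal 82:74–88

Massart P (2007) Concentration inequalities and model selection. Springer, Berlin

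Pensia A, Jog V, Loh P-L (2020) Robust regression with covariate filtering: heavy tails and adversarial contamination. arXiv:2009.12976

Rieder H (1994) Robust asymptotic statistics. Springer, New York

Rousseeuw PJ, Hubert M (1999) Regression depth. J Am Stat Assoc 94:388–402

Schechtman G (2006) Two observations regarding embedding subsets of Euclidean spaces in normed spaces. Adv Math 200:125–135

She Y, Owen AB (2011) Outlier detection using nonconvex penalized regression. J Am Stat Assoc 106:626–639

Vershynin R (2018) High-dimensional probability. Cambridge University Press, Cambridge

Wang L, Zhou J, Qu A (2012) Penalized generalized estimating equations for high-dimensional longitudinal data analysis. Biometrics 68:353–360

Wang Y, Lu Y, Zhang T, Ran M (2026) Adaptive penalized doubly robust regression for longitudinal data. arXiv:2602.21711

Wang Y-G, Zhao Y (2008) Weighted rank regression for clustered data analysis. Biometrics 64:39–45
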